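# The Stability–Penalty–Bias Bound Is Exact: Optimal Anytime Regret with Paid Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning problems with minimax regret $\Theta(T^{2/3})$, the regret of Follow-the-Regularized-Leader (FTRL) is bounded by stability, penalty, and bias terms. Tsuchiya and Ito balanced these terms to obtain a learning rate that does not use the horizon. We ask whether this bound loses anything, even in the leading constant, against the best horizon-free algorithm of any kind. For problems with paid observations it loses nothing. For every number of actions and all prices, the optimal anytime coefficient of $T^{2/3}$ against adaptive environments equals the stability–penalty–bias bound minimized over regularizers. We evaluate this coefficient in three cases. It is $1.4758\,c^{1/3}$ for two actions at price $c$. As $k\to\infty$, it is asymptotic to $\frac34(9c\log k)^{1/3}$ for label efficient prediction and to $(3/2)^{5/3}(ck)^{1/3}$ for multi-armed bandits with paid observations. In each case an unknown horizon costs a constant factor greater than one, which we determine.

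## 1 Introduction

In many online learning problems, feedback must be bought. In label efficient prediction, the learner pays to see the losses of all actions [4, 5]. In multi-armed bandits with paid observations, it pays for each loss that it sees [14]. Both are globally observable partial monitoring problems, with minimax regret $\Theta(T^{2/3})$ over $T$ rounds.

The standard method is FTRL with forced exploration. With inverse learning rate $\beta_t$ and exploration rate $\gamma_t$, its regret is bounded by an expression of the form

$$
\underbrace{\sum_t \frac{z_t}{\beta_t\gamma_t}}_{\text{stability}}
+\underbrace{\sum_t(\beta_t-\beta_{t-1})h_t}_{\text{penalty}}
+\underbrace{\sum_t c\gamma_t}_{\text{bias}} .\tag{1}
$$

Tsuchiya and Ito [16] choose $\beta_t$ and $\gamma_t$ by matching these terms. Their algorithms need neither the horizon nor restarts, and have the optimal order in $T$.

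Bounds on the order cannot show whether (1) is the right quantity to optimize, or whether an unknown horizon has a cost. With full information and two experts, that cost is known. The minimax regret is asymptotic to $\sqrt{T/2\pi}$ for a known horizon [6], while the best anytime bound is about $0.653\sqrt T$ [10]. To our knowledge, no optimal anytime constant has been found for a $\Theta(T^{2/3})$ problem. We therefore ask:

> What is the least $K$ for which a single algorithm has regret at most $(K+o(1))T^{2/3}$ at all horizons, and can (1) certify it?

**Contributions.** We answer this question in a framework where the learner buys information from sources $j$ at prices $c_j$. For a concave function $H\ge0$ on the simplex, let $z_j(q)$ be the stability component of source $j$ under the regularizer $-H$.

**Theorem 1** (informal version of Theorem 8). *The optimal anytime coefficient of $T^{2/3}$, over all algorithms, is*

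$$
\kappa=\inf_H\max_q\Big\{H(q)+3\sum_j\sqrt{c_jz_j(q)}\Big\}.
$$

*FTRL with $\beta_t\sim t^{2/3}$ and matched stability and bias terms approaches it.*

**Theorem 2** (informal version of Theorems 9–11). *The value of $\kappa$ in three basic problems is as in Table 1.*

**Table 1.** Coefficients of $T^{2/3}$ at price $c$. The last two rows hold up to a factor $1+o(1)$ as $k\to\infty$. The known-horizon column is a benchmark, derived in Appendix H.

| Setting | Earlier upper bound | Known horizon | **Anytime** | Ratio |
|---|---|---|---|---|
| Two actions | $O(c^{1/3})$ [5, 14] | $(9c/\pi^2)^{1/3}$ | $1.4758\,c^{1/3}$ | $1.522$ |
| Label efficient prediction | $O((c\log k)^{1/3})$ [4] | $\frac32(c\log k)^{1/3}$ | $\frac34(9c\log k)^{1/3}$ | $(9/8)^{1/3}$ |
| Bandits with paid observations | $O((ck\log k)^{1/3})$ [14, 16] | $(\frac32)^{4/3}(ck)^{1/3}$ | $(\frac32)^{5/3}(ck)^{1/3}$ | $(3/2)^{1/3}$ |

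The main difficulty is the lower bound. With full information the learner can be taken deterministic, so the environment may end the game whenever the regret is large. Here the learner is randomized, and its guarantee concerns expectations at deterministic horizons. The environment must therefore commit to a horizon in advance.

We handle this by making the bias of the losses inversely proportional to the square root of the current exploration probability. The normalized observations then converge to a process whose law does not depend on the learner. The horizon and the comparator can be correlated with that process in advance.

## 2 Preliminaries

**Notation.** Let $\mathcal P_k$ be the probability simplex and $\mathcal T=\{u\in\mathbb R^k:\mathbf 1^\top u=0\}$. We use $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for Euclidean and Frobenius inner products and norms. The Bregman divergence of $\psi$ is $D_\psi$.

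**Paid-observation framework.** There are $k\ge2$ actions and $d$ sources. Source $j$ has a price $c_j>0$ and a compact convex set $V_j=-V_j\subset\mathbb R^k$, not contained in $\mathbb R\mathbf 1$. In round $t$:

1. The environment chooses $x_{tj}\in V_j$ for each $j$. The loss vector is $\ell_t=\frac12\mathbf 1-\sum_jx_{tj}$.
2. Without seeing these vectors, the learner chooses $A_t\in[k]$ and $S_t\subseteq[d]$.
3. The learner pays $\ell_{tA_t}+\sum_{j\in S_t}c_j$ and observes only $(x_{tj})_{j\in S_t}$.

An algorithm $\mathsf A$ specifies the law of $(A_t,S_t)$ given its past choices and observations. Any private memory can be integrated out. As in [16], the environment may depend on the past, and performance is measured by pseudo-regret:

$$
\mathsf{Reg}_T(\mathsf A)=\sup_{\text{environment}}\ \max_{i\in[k]}\ \mathbb E\sum_{t=1}^T\Big(\ell_{tA_t}-\ell_{ti}+\sum_{j\in S_t}c_j\Big).
$$

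The *anytime constant* is

$$
\kappa=\inf_{\mathsf A}\limsup_{T\to\infty}T^{-2/3}\,\mathsf{Reg}_T(\mathsf A).
$$

## 3 The stability–penalty–bias bound with exact constants

An *entropy* is a function $H:\mathcal P_k\to[0,\infty)$ that is $C^3$ up to the boundary and whose Hessian is negative definite on $\mathcal T$ at every point. Define

$$
z_j(q)=\max_{v\in V_j,\,u\in\mathcal T}\Big\{\langle v,u\rangle+\tfrac12\nabla^2H(q)[u,u]\Big\},\qquad
J(q)=\sum_j\sqrt{c_jz_j(q)},
$$

and $\mathcal K(H)=\max_q\{H(q)+3J(q)\}$. Each $z_j$ is continuous and positive. Let $\beta_{\min}=\max_q\big(\sum_j\sqrt{z_j(q)/c_j}\big)^2$.

**Algorithm 1.** The input is $H$ and a deterministic sequence $\beta_0,\beta_1,\ldots\ge\beta_{\min}$. In round $t$:

1. Compute $q_t=\arg\max_{q\in\mathcal P_k}\{\sum_{s<t}\langle\hat x_s,q\rangle+\beta_tH(q)\}$ and draw $A_t\sim q_t$.
2. Take $S_t=\{j\}$ with probability $\gamma_{tj}=\sqrt{z_j(q_t)/(c_j\beta_t)}$, and $S_t=\emptyset$ with the remaining probability.
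3. Set $\hat x_t=\sum_{j\in S_t}x_{tj}/\gamma_{tj}$.

Step 2 is the matching of stability and bias used in [16].

**Lemma 3.** *There is a constant $C_H$, depending only on $H$ and the problem, such that Algorithm 1 satisfies*

$$
\mathsf{Reg}_T\le\beta_0\max H+\sum_{t=1}^T\max_q\Big\{(\beta_t-\beta_{t-1})H(q)+\frac{2J(q)}{\sqrt{\beta_t}}\Big\}+\sum_{t=1}^T\frac{C_H}{\beta_t}.
$$

The proof is in Appendix B. For $\beta_t=(t+t_0)^{2/3}$ with $t_0\ge\beta_{\min}^{3/2}$, concavity gives $2\beta_t^{-1/2}\le3(\beta_t-\beta_{t-1})$. This yields the following.

**Corollary 4.** *With this learning rate, $\mathsf{Reg}_T\le\mathcal K(H)T^{2/3}+O(T^{1/3})$ for all $T$.*

## 4 Optimality among all anytime algorithms

We describe environments by a continuous-time object. Informally, $Y_{t,i}$ below is the posterior weight of the event that the comparator is $i$ and the horizon exceeds $t$.

**Definition 5.** Let $n\ge1$, and let $B_1,\dots,B_d$ be independent $n$-dimensional Brownian motions started at time $s$, with their augmented filtration. A *scenario* on $[s,L]$ is a triple $(Y,\sigma,v)$ with

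$$
Y_t=y+\sum_j\int_s^t\sigma_j\,dB_j-D_t\ \in\ \mathbb R_{\ge0}^k
$$

that satisfies the following conditions.

- The vector $y$ is deterministic. The process $D$ is adapted, right-continuous, nonnegative, and coordinatewise nondecreasing.
- The processes $\sigma_j,v_j\in\mathbb R^{k\times n}$ are progressively measurable, and $\mathbb E\int_s^L|\sigma|^2dt<\infty$.
- We have $v_j\xi\in V_j$ for all $\xi\in\{\pm1\}^n$.
- We have $a_j(p):=\langle v_j,(I-p\mathbf 1^\top)\sigma_j\rangle\ge0$ for all $p\in\mathcal P_k$.

Write $m_t=\mathbf 1^\top Y_t$. A scenario is *balanced* if $n=1$ and every $\sigma_j$ lies in $\mathcal T$. In that case $a_j=\langle v_j,\sigma_j\rangle$ and $m_t$ is nonincreasing.

The rate at which a scenario forces regret is

$$
G(m,\sigma,v)=\inf_{p\in\mathcal P_k,\ \rho\in(0,\infty)^d}\sum_j\Big(c_jm\rho_j+\frac{a_j(p)}{\sqrt{\rho_j}}\Big)
=\min_p\sum_j3\Big(\frac{c_jm\,a_j(p)^2}{4}\Big)^{1/3}.\tag{2}
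$$

Here $p$ stands for the learner's action distribution and $\rho$ for its rescaled exploration rates. Write $G_t$ for the value of $G$ along a scenario. We study the inequality

$$
\mathbb E\int_0^LG_t\,dt\ \le\ \frac23K\int_0^Lt^{-1/3}\,\mathbb E m_t\,dt.\tag{3}
$$

**Lemma 6.** *Fix a scenario on $[0,L]$ and times $0=s_0<\dots<s_M=L$. Put $\nu_l=\mathbb E[m_{s_{l-1}}-m_{s_l}]$ for $l<M$, and $\nu_M=\mathbb Em_{s_{M-1}}$. Suppose that algorithms $\mathsf A_N$ satisfy, along some sequence $N\to\infty$,*

$$
\limsup_N N^{-2/3}\mathsf{Reg}_{\lfloor Ns_l\rfloor}(\mathsf A_N)\le K_l<\infty\quad\text{for all }l.
$$

*Then $\mathbb E\int_0^LG_t\,dt\le\sum_l\nu_lK_l$. Consequently, every scenario on $[0,L]$ satisfies (3) with $K=\kappa$.*

**Lemma 7.** *If $K\ge0$ satisfies (3) for all $L$ and all balanced scenarios, then $\inf_H\mathcal K(H)\le K$.*

Both lemmas are proved in Appendix C. Together with Corollary 4, they give the main result.

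**Theorem 8.** *In every paid-observation problem,*

$$
\kappa=\inf_H\mathcal K(H)=\min\{K\ge0:\ (3)\text{ holds for all balanced scenarios}\}.
$$

Indeed, Corollary 4 bounds the first quantity by the second. Lemma 7 bounds the second by the third, and Lemma 6 bounds the third by the first.

## 5 Case study (1): Two actions

Let $k=2$. Put $\delta_j=\max_{v\in V_j}(v_1-v_2)$ and $\Gamma=(\sum_j\delta_j\sqrt{c_j})^2$. Label efficient prediction has $\Gamma=c$. Two arms with prices $c_1,c_2$ have $\Gamma=(\sqrt{c_1}+\sqrt{c_2})^2/4$. Define

$$
F_*=\max_{\phi>0}\frac{\phi+\sinh\phi\cosh\phi}{\cosh^3\phi}\approx0.83666,
$$

and let $\phi_*\approx0.7302$ be the maximizer.

**Theorem 9.** *For two actions,*

$$
\kappa=\Big(\frac{9\Gamma}{4F_*^2}\Big)^{1/3}\approx1.4758\,\Gamma^{1/3}.
$$

*Algorithm 1 has regret at most $\kappa T^{2/3}+O(T^{1/3})$ with the entropy given parametrically, for $|\phi|\le\phi_*$, by*

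$$
q_1=\frac12+\frac{\phi+\sinh\phi\cosh\phi}{2(\phi_*+\sinh\phi_*\cosh\phi_*)},\qquad
H(q)=\kappa\Big(1-\frac{\cosh^2\phi}{\cosh^2\phi_*}\Big).
$$

The proof is in Appendix E. For this entropy, $H+3J$ is constant, so stability and bias are large where the penalty is small. The optimal learner thus explores most when it is most confident. The exploration rates of [16], designed also for stochastic losses, instead vanish at the vertices.

## 6 Case study (2): Label efficient prediction

Here one payment of $c$ reveals all losses. That is, $d=1$ and $V_1=[-\frac12,\frac12]^k$.

**Theorem 10.** *As $k\to\infty$, we have $\kappa=(1+o(1))\,\frac34(9c\log k)^{1/3}$.*

The proof is in Appendix F. The factor $(9/8)^{1/3}$ in Table 1 comes entirely from the exploration schedule. The rate $\gamma_t\propto t^{-1/3}$ gives $(\sum_t\gamma_t)(\sum_t1/\gamma_t)\sim\frac98T^2$, whereas a constant rate gives $T^2$.

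## 7 Case study (3): Multi-armed bandits with paid observations

Here $d=k$ and $V_j=[-\frac12,\frac12]e_j$. We allow unequal prices and write $\bar c=\sum_jc_j$, $w_j=c_j/\bar c$, and $\omega=\max_jw_j$.

**Theorem 11.** *As $\omega\to0$, uniformly over $k$ and the prices,*

$$
\kappa=(1+o(1))\,(3/2)^{5/3}\,\bar c^{\,1/3}.
$$

The proof is in Appendix G. Both directions use squared Bessel processes of dimension four. For the learner, such a process is the gap between an arm's estimated advantage and a barrier growing like $t^{2/3}$. For the environment, its reciprocal is the weight of the arm. This reciprocal is a strict local martingale, and the mass that it loses gives the distribution of the horizon.

## 8 Conclusion and future work

For paid observations, the stability–penalty–bias bound gives the exact anytime minimax constant once the regularizer is optimized. An unknown horizon has a cost, which persists as the number of actions grows.

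Several questions remain. Our lower bound uses adaptive environments, and the constant for oblivious ones may be smaller. In Theorems 10 and 11, the limit $T\to\infty$ is taken first, and the nearly optimal regularizers come from Lemma 7 rather than from a formula. Finally, we do not know whether the constant $\kappa$ is compatible with logarithmic stochastic regret.

## References

[1] J. Backhoff-Veraguas and X. Zhang. Specific Wasserstein divergence between continuous martingales. Preprint, 2024.

[2] E. Bayraktar, I. Ekren, and X. Zhang. A PDE approach for regret bounds under partial monitoring. arXiv:2209.01256.

[3] J. Calder and N. Drenska. An explicit solution of the five-expert prediction PDE and the exact optimality set of COMB. arXiv:2609.14892.

[4] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.

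[5] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 2006.

[6] T. Cover. Behavior of sequential predictors of binary sequences. *Trans. Fourth Prague Conference*, 1967.

[7] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.*, 1976.

[8] S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[9] D. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. *COLT*, 2018.

[10] N. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret with two experts. arXiv:2002.08994.

[11] N. Harvey, C. Liaw, and V. Portella. Continuous prediction with experts' advice. *JMLR*, 2024.

[12] H. Luo and R. Schapire. Towards minimax online learning with unknown time horizon. *ICML*, 2014.

[13] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 1999.

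[14] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

[15] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.

[16] T. Tsuchiya and S. Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. *NeurIPS*, 2024. arXiv:2405.20028.

## A Additional related work

**Exact constants.** Luo and Schapire [12] separated known and unknown horizons for two experts. Harvey et al. [10] then found the optimal anytime constant, which is the closest predecessor of Theorem 9. Differential equations give exact values in other full-information problems, recently for five experts [3]. Under partial feedback, [2] obtains bounds on the $\sqrt T$ scale in a model where the adversary's mixed action is revealed after each round.

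**Techniques.** Building a regularizer from the extremal function of a martingale inequality is Burkholder's method. It was used for full-information learning in [9, 15], and Lemma 7 follows that idea. Describing an informed opponent by a posterior martingale goes back to Aumann and Maschler's theory of repeated games. The function $f$ in Appendix F comes from [7, 10, 11]. The equation in Appendix E is the classical one-dimensional pull-in equation for an electrostatically actuated membrane. The fixed-horizon martingale problem for two actions in Appendix H belongs to the family solved in [1].

## B Proof of the upper bound (Lemma 3)

Let $X_t=\sum_{s\le t}\hat x_s$ and $\Phi_t(X)=\max_q\{\langle X,q\rangle+\beta_tH(q)\}$. Evaluating the objective of $\Phi_{t-1}$ at $q_t$ gives

$$
\Phi_t(X_{t-1})-\Phi_{t-1}(X_{t-1})\le(\beta_t-\beta_{t-1})H(q_t).
$$

First-order optimality of $q_t$ gives

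$$
\Phi_t(X_t)-\Phi_t(X_{t-1})-\langle\hat x_t,q_t\rangle
\le\max_q\{\langle\hat x_t,q-q_t\rangle-\beta_tD_{-H}(q,q_t)\}.\tag{4}
$$

The right side is zero if $S_t=\emptyset$. If $S_t=\{j\}$, then $|\hat x_t|=O(\sqrt{\beta_t})$. By strong concavity of $H$, the maximizer has $u=q-q_t$ of norm $O(\beta_t^{-1/2})$. Since

$$
D_{-H}(q,q_t)\ge-\tfrac12\nabla^2H(q_t)[u,u]-O(|u|^3),
$$

the right side of (4) is at most $z_j(q_t)/(\beta_t\gamma_{tj}^2)+O(\beta_t^{-1/2})$. Its conditional expectation plus the expected payment is therefore at most

$$
\sum_j\Big(\frac{z_j(q_t)}{\beta_t\gamma_{tj}}+c_j\gamma_{tj}\Big)+O(\beta_t^{-1})
=\frac{2J(q_t)}{\sqrt{\beta_t}}+O(\beta_t^{-1}).
$$

The estimator $\hat x_t$ is conditionally unbiased for $\sum_jx_{tj}$. Hence the regret against $i$, excluding payments, is $\mathbb E[X_{T,i}-\sum_t\langle\hat x_t,q_t\rangle]$. Sum over $t$, using $X_{T,i}\le\Phi_T(X_T)$ and $\Phi_0(0)=\beta_0\max H$. ∎

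## C Proofs of optimality (Section 4)

### C.1 Proof of Lemma 6

**Step 1: splitting the scenario by comparator and horizon.** For each *type* $\theta=(i,l)\in[k]\times[M]$, define

$$
Z_\theta(t)=\mathbb E\big[D_{s_l,i}-D_{s_{l-1},i}+\mathbb 1[l=M]\,Y_{L,i}\ \big|\ \mathcal F_t\big].
$$

These martingales are nonnegative. They are square integrable because $Y+D$ is a square-integrable martingale. By Brownian martingale representation, $dZ_\theta=\sum_j\langle\zeta_{\theta j},dB_j\rangle$ for square-integrable $\zeta$. Also $\sum_iZ_{(i,l)}(0)=\nu_l$.

Call $(i,l)$ *alive* at time $t$ if $t\le s_l$. For $t\in(s_{l-1},s_l]$,

$$
\sum_{l'\ge l}Z_{(i,l')}(t)=Y_{t,i}+D_{t,i}-D_{s_{l-1},i}.
$$

Therefore, almost everywhere,

$$
\sum_{\theta\text{ alive}}Z_\theta(t)\ge m_t,\qquad
\sum_{\theta=(i,l)\text{ alive}}e_i\zeta_{\theta j}(t)^\top=\sigma_j(t).\tag{5}
$$

**Step 2: simple approximations.** Fix $\delta,\epsilon,\eta>0$. Choose processes $\tilde\zeta,\tilde v$ with

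$$
\mathbb E\int_0^L\big(|\tilde\zeta-\zeta|^2+|\tilde v-v|^2\big)dt\le\eta
$$

of the following form. They are constant on each cell $(u_r,u_{r+1}]$ of a finite partition refining $(s_l)$. On that cell they are bounded continuous functions of $B(u_0),\dots,B(u_r)$. Such processes are dense among square-integrable progressive processes. By projecting onto a compact convex set, we can also ensure that $\tilde v_j\{\pm1\}^n\subseteq V_j$.

Put

$$
\tilde Z_\theta(t)=Z_\theta(0)+3\epsilon+\sum_j\int_0^t\langle\tilde\zeta_{\theta j},dB_j\rangle.
$$

The integral is a finite sum, so it can be evaluated along any path. By Doob's inequality, there is an event $\mathcal E$ of probability at least $1-\eta/\epsilon^2$ on which $\tilde Z_\theta(t)\ge Z_\theta(t)+2\epsilon$ for all $\theta$ and $t$.

**Step 3: a reference environment.** Fix $N$, and let $t$ now index rounds. Let $p_t$ be the conditional law of $A_t$ under $\mathsf A_N$, and let $r_{tj}$ be the conditional probability that $j\in S_t$. The environment can compute both from the past.

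In each round, the environment privately draws a set $S'_t$ containing each source independently with probability $\delta N^{-1/3}$. Put $O_{tj}=\mathbb 1[j\in S_t\cup S'_t]$. Its conditional mean $\gamma_{tj}$ satisfies

$$
\delta N^{-1/3}\le\gamma_{tj}\le r_{tj}+\delta N^{-1/3}.\tag{6}
$$

Under the reference law $P_0$, the environment draws independent uniform vectors $\xi_{tj}\in\{\pm1\}^n$. Define

$$
B^N_j(u)=\sum_{t\le Nu}\frac{O_{tj}\xi_{tj}}{\sqrt{N\gamma_{tj}}}.
$$

Let $\zeta^t,v^t,Z^t$ be $\tilde\zeta,\tilde v,\tilde Z$ evaluated at time $t/N$ along $B^N$. The environment plays $x_{tj}=v_j^t\xi_{tj}$.

Let $\mathcal G_t$ be generated by $(A_s,S_s,S'_s,(O_{sj}\xi_{sj})_j)_{s\le t}$. It contains the learner's history, and $\zeta^t,v^t$ are $\mathcal G_{t-1}$-measurable. Moreover,

$$
Z^t_\theta=Z^{t-1}_\theta+\sum_j\frac{O_{tj}\langle\zeta^t_{\theta j},\xi_{tj}\rangle}{\sqrt{N\gamma_{tj}}}.\tag{7}
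$$

Once some $Z_\theta^{t-1}$ is below $\epsilon$, we *freeze*: we replace $\zeta^t$ by zero in (7) from then on. Increments are $O(N^{-1/3})$, so all $Z_\theta^t$ stay positive for large $N$.

Under $P_0$, the increments of $B^N$ are martingale differences of size $O(N^{-1/3})$, with conditional covariance exactly $I/N$. The martingale functional central limit theorem [8, Theorem 7.1.4] states that martingales started at zero, with uniformly vanishing jumps and predictable covariation tending to $uI$, converge in law to standard Brownian motion. Thus $B^N\Rightarrow B$, whatever the algorithms $\mathsf A_N$ are.

**Step 4: one environment for each type.** Environment $\theta$ follows the same rules, except that it draws $\xi_t$ with density

$$
1+\sum_j\frac{\langle\zeta^t_{\theta j},\xi_{tj}\rangle}{Z_\theta^{t-1}\sqrt{N\gamma_{tj}}}
$$

relative to the uniform law. This is a probability density for large $N$. Averaging over the signs with $O_{tj}=0$ deletes their terms. By (7), the likelihood ratio to $P_0$ on $\mathcal G_t$ is therefore $Z_\theta^t/Z_\theta^0$.

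In environment $\theta=(i,l)$, the conditional mean of $\xi_{tj}$ is $\zeta^t_{\theta j}/(Z^{t-1}_\theta\sqrt{N\gamma_{tj}})$. Using comparator $i$ and the deterministic horizon $\lfloor Ns_l\rfloor$ gives

$$
Z_\theta^0\,\mathsf{Reg}_{\lfloor Ns_l\rfloor}\ge
\mathbb E_0\sum_{t\le Ns_l}\sum_j\Big(Z_\theta^{t-1}c_jr_{tj}+\frac{\langle e_i-p_t,\,v^t_j\zeta^t_{\theta j}\rangle}{\sqrt{N\gamma_{tj}}}\Big).\tag{8}
$$

Set $m^t=\sum Z_\theta^{t-1}$ and $\sigma_j^t=\sum e_i(\zeta^t_{\theta j})^\top$, with both sums over the types alive at $t/N$. Let $G_\delta$ be the infimum in (2) restricted to $\rho_j\ge\delta$. It is finite even if some $a_j(p)$ is negative. Sum (8) over $\theta$, put $\rho_j=N^{1/3}\gamma_{tj}$, and use (6):

$$
N^{-2/3}\sum_{\theta=(i,l)}Z^0_\theta\,\mathsf{Reg}_{\lfloor Ns_l\rfloor}
\ge\mathbb E_0\Xi_N-\delta L\sum_jc_j\sum_\theta Z^0_\theta,
\qquad
\Xi_N=\frac1N\sum_{t\le NL}G_\delta(m^t,\sigma^t,v^t).\tag{9}
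$$

**Step 5: passing to the limit.** The function $G_\delta$ is continuous, nondecreasing in $m\ge0$, and at least $G$. For some constant $C_\delta$, it satisfies $G_\delta\ge-C_\delta|\sigma|$ and

$$
|G_\delta(m,\tilde\sigma,\tilde v)-G_\delta(m,\sigma,v)|\le C_\delta\big(|\tilde\sigma-\sigma|+|\sigma||\tilde v-v|\big).
$$

The variable $\Xi_N$ is a function of $B^N$ alone and is bounded below uniformly in $N$. By Skorokhod representation, we may assume that $B^N\to B$ uniformly, almost surely. Let $\tilde m,\tilde\sigma$ be the sums in (5) formed from $\tilde Z,\tilde\zeta$.

On $\mathcal E$, no freezing occurs for large $N$, and $\tilde m\ge m$. Hence

$$
\Xi_N\to\int_0^LG_\delta(\tilde m,\tilde\sigma,\tilde v)\,dt
\ \ge\ \int_0^L\Big(G_t-C_\delta|\tilde\sigma-\sigma|-C_\delta|\sigma||\tilde v-v|\Big)dt.
$$

Off $\mathcal E$, we have $\liminf\Xi_N\ge-C_\delta\int_0^L|\tilde\sigma|\,dt$.

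Apply Fatou's lemma in (9), and then let $\eta\to0$. The error terms vanish by Cauchy–Schwarz, and $P(\mathcal E)\to1$. Since $\sum_iZ^0_{(i,l)}=\nu_l+3k\epsilon$, letting $\epsilon,\delta\to0$ proves the first claim.

For the second claim, fix $K>\kappa$ and take every $\mathsf A_N$ to be one algorithm with $\limsup_TT^{-2/3}\mathsf{Reg}_T\le K$. We may then take $K_l=Ks_l^{2/3}$, so that

$$
\sum_l\nu_lK_l=K\sum_l\mathbb Em_{s_{l-1}}\big(s_l^{2/3}-s_{l-1}^{2/3}\big).
$$

Because $\mathbb Em_t$ is monotone, this tends to the right side of (3) as the mesh tends to zero. Let $K\downarrow\kappa$. ∎

### C.2 Proof of Lemma 7

**Step 1: the extremal function.** For $s>0$ and $y\in\mathcal P_k$, let

$$
W(s,y)=\sup\ \mathbb E\int_s^L\Big(G_t-\frac23Kt^{-1/3}m_t\Big)dt,
$$

where the supremum is over $L\ge s$ and balanced scenarios on $[s,L]$ with initial vector $y$. This function has three properties.

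- **Boundedness:** $0\le W(s,y)\le Ks^{2/3}$. For the upper bound, hold $Y$ at $y$ on $[0,s)$ and apply (3).
- **Scaling:** $W(s,y)=s^{2/3}W(1,y)$, by Brownian scaling.
- **Monotonicity:** if $y'\ge(1-\epsilon)y$ coordinatewise, then $W(s,y')\ge(1-\epsilon)W(s,y)$. Remove the excess weight at once through $D$, and run a scenario from $y$ with $(Y,\sigma)$ multiplied by $1-\epsilon$.

By monotonicity, $W_1=W(1,\cdot)$ is continuous on the relative interior of $\mathcal P_k$. Set it to zero elsewhere on the affine hull.

**Step 2: a differential inequality.** Fix $0<\delta<1/(3k)$ and write $Q_r=\{q\in\mathcal P_k:\min_iq_i\ge r\}$. Fix constant vectors $\sigma_j\in\mathcal T$ and $v_j\in V_j$ with $\langle v_j,\sigma_j\rangle\ge0$.

Starting from $q\in Q_{2\delta}$ at time $1$, run these coefficients until time $1+h$. Remove all weight if some coordinate moves by $\delta$. This has probability $o(h)$, independently of $q$.

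Otherwise the state at time $1+h$ lies in the compact set $Q_\delta$. Choose a fine finite net of $Q_\delta$ and a nearly optimal scenario from each net point. The construction used for monotonicity then gives a measurable continuation whose value is uniformly as close to $W(1+h,\cdot)$ as we wish. Thus, uniformly in $q\in Q_{2\delta}$,

$$
W_1(q)\ge h\Big(G(1,\sigma,v)-\frac23K\Big)+(1+h)^{2/3}\,\mathbb E\,W_1\Big(q+\sqrt h\sum_jg_j\sigma_j\Big)-o(h),
$$

where the $g_j$ are independent standard normal variables.

Convolve $W_1$ with a smooth probability density on $\mathcal T$ supported in $\|u\|_\infty\le\delta$. The resulting smooth function $\bar W\ge0$ satisfies the same inequality on $Q_{3\delta}$. Dividing by $h$ and letting $h\to0$ gives

$$
\frac23\bar W(q)+G(1,\sigma,v)+\frac12\sum_j\nabla^2\bar W(q)[\sigma_j,\sigma_j]\le\frac23K,\qquad q\in Q_{3\delta}.\tag{10}
$$

Taking $v=0$ and scaling $\sigma$ up shows that $\nabla^2\bar W$ is negative semidefinite there.

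**Step 3: the entropy.** Put $\lambda=1-3k\delta$ and

$$
H(q)=\lambda^{-2/3}\bar W(\lambda q+3\delta\mathbf 1)+\delta(1-|q|^2).
$$

This is an entropy. Apply (10) with $\lambda\sigma$ and divide by $\lambda^{2/3}$. It follows that $H$ satisfies (10) on all of $\mathcal P_k$, with $K'=\lambda^{-2/3}K+\delta$ in place of $K$.

Choose $v_j$ attaining $z_j(q)$. Subject to $\langle v_j,\sigma_j\rangle=a$, the maximum of $\frac12\nabla^2H(q)[\sigma_j,\sigma_j]$ is $-a^2/(4z_j(q))$. Also,

$$
\max_{a\ge0}\Big\{3\Big(\frac{ca^2}4\Big)^{1/3}-\frac{a^2}{4z}\Big\}=2\sqrt{cz}.
$$

Hence $\frac23H+2J\le\frac23K'$, which means $\mathcal K(H)\le K'$. Let $\delta\to0$. ∎

## D Auxiliary lemmas

Throughout, $b(t)=b_0t^{2/3}$ for some $b_0>0$, and $\dot b$ is its derivative.

**Lemma 12.** *Consider a balanced scenario on $[0,L]$ and positive progressive processes $\rho_j$. Suppose that $R_0$ is deterministic and $R_t\in\mathbb R^k_{\ge0}$ satisfies*

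$$
dR=(\dot b\,dt+d\Psi)\mathbf 1-\sum_j\rho_j^{-1/2}v_j\,dB_j,
$$

*where $\Psi$ is a continuous local supermartingale. Then*

$$
\mathbb E\int_0^LG_t\,dt\le\langle y,R_0\rangle+\mathbb E\int_0^Lm_t\Big(\dot b+\sum_jc_j\rho_j\Big)dt.
$$

*Proof.* Apply the product rule to $\langle Y,R\rangle\ge0$. The covariation with $\Psi\mathbf 1$ vanishes because $\mathbf 1^\top\sigma_j=0$. The contributions of $D$ and of the drift of $\Psi$ are nonpositive. Up to a local martingale, we therefore have

$$
d\langle Y,R\rangle\le\Big(m_t\dot b-\sum_j\frac{a_j}{\sqrt{\rho_j}}\Big)dt.
$$

Localize, take expectations, and use monotone convergence, which applies since $a_j\ge0$. Then apply (2). ∎

**Lemma 13.** *The equation $dR=\dot b\,dt-\sqrt{\dot bR}\,dB$ with $R_0>0$ has a unique strong solution, which stays positive. Let $U=2/\chi_4^2$, where $\chi^2_4$ is chi-squared with four degrees of freedom.*

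*(a) Given $\mathcal F_s$, the variable $(b(t)-b(s))/(2R_t)$ is stochastically dominated by $U$. Also, $b(t)/(2R_t)\Rightarrow U$ as $t\to\infty$.*

*(b) Let $U_j$ be independent copies of $U$, and let $w_j\in[0,\omega]$ sum to one. Then $\mathbb EU=1$, and*

$$
\mathbb E\Big|\sum_jw_jU_j-1\Big|\le2\omega^{1/4},\qquad P\Big(\max_jw_jU_j>u\Big)\le\frac{\omega}{2u^2}.
$$

*Proof.* In the clock $b/4$, this is the squared Bessel equation of dimension four. It has a unique strong solution, distributed as the squared norm of a four-dimensional Brownian motion [13, Chapter XI]. Part (a) follows because a noncentral chi-squared variable dominates the central one.

The variable $1/U$ has density $xe^{-x}$. Hence $\mathbb EU=1$ and $P(U>u)\le1/(2u^2)$. Truncating the $U_j$ at level $r$ bounds the expectation in (b) by $r\sqrt\omega+1/r$, and we take $r=\omega^{-1/4}$. The last claim is a union bound. ∎

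**Lemma 14.** *Fix $\alpha\in[0,1)$ and put $\lambda=\sqrt{2\alpha\log k}$. For independent standard normal $g_1,\dots,g_k$, let $X_i=k^{-1}e^{\lambda g_i-\lambda^2/2}$. Then $\sum_iX_i\to1$ and $\max_iX_i\to0$ in probability as $k\to\infty$.*

*Proof.* This is the usual truncation argument for the random energy model. With probability tending to one, every $g_i$ is at most $\sqrt{2\log k}$. Each term truncated in this way is at most $k^{-(1-\sqrt\alpha)^2}$. The truncated sum has mean $P(g_1\le\sqrt{2\log k}-\lambda)\to1$ and variance at most $k^{-(1-\sqrt\alpha)^2}$. ∎

## E Proof for two actions (Theorem 9)

Regard $H$ as a function of $x=q_1$. Then $z_j=\delta_j^2/(2|H''|)$, so $3J=\sqrt{9\Gamma/(2|H''|)}$.

**Lower bound.** Let $H$ be any entropy, $K=\mathcal K(H)$, and $g=K-H$. Then $0<g\le K$ and $g''\ge9\Gamma/(2g^2)$. Let $g$ attain its minimum $g_0$ at $x_0$. By reflection, assume $x_0\le\frac12$.

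On $(x_0,1]$ we have $g'>0$. Multiplying the differential inequality by $2g'$ and integrating gives $(g')^2\ge9\Gamma(1/g_0-1/g)$. Write $K=g_0\cosh^2\phi$. The substitution $g=g_0\cosh^2u$ gives

$$
\frac12\le1-x_0\le\int_{g_0}^K\frac{dg}{3\sqrt{\Gamma(1/g_0-1/g)}}
=\frac{K^{3/2}}{3\sqrt\Gamma}\cdot\frac{\phi+\sinh\phi\cosh\phi}{\cosh^3\phi}.
$$

Thus $K\ge K_*:=(9\Gamma/(4F_*^2))^{1/3}$, and Theorem 8 gives $\kappa\ge K_*$.

**Upper bound.** Take the stated $H$ with $K_*$ in place of $\kappa$. Put $\Theta=\phi_*+\sinh\phi_*\cosh\phi_*$ and $g_0=K_*/\cosh^2\phi_*$. Then $g=K_*-H=g_0\cosh^2\phi$ and $dx/d\phi=\cosh^2\phi/\Theta$. Hence

$$
g'=2g_0\Theta\tanh\phi,\qquad g^2g''=2g_0^3\Theta^2=2K_*^3F_*^2=\frac{9\Gamma}2.
$$

So $H$ is an entropy with $H+3J\equiv K_*$, and Corollary 4 applies. ∎

## F Proof for label efficient prediction (Theorem 10)

**Upper bound.** Define $f$ by $f(0)=-1$, $f'(0)=0$, and $f''(u)=e^{u^2/2}$. Then $f\ge-1$ and $f-uf'+f''=0$. Let $\Lambda>0$ solve $f(\Lambda)=k$, so that $\Lambda^2=(2+o(1))\log k$. By convexity, every $u\in\mathbb R^k$ satisfies

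$$
\sum_if(u_i)\ge f(\max_iu_i)-k\ge f'(\Lambda)\big(\max_iu_i-\Lambda\big).\tag{11}
$$

Fix a balanced scenario and numbers $\rho_0,\epsilon>0$. Put

$$
\rho(t)=\rho_0t^{-1/3},\quad X_t=\int_0^t\rho^{-1/2}v\,dB,\quad
\tau(t)=\epsilon^2+\frac{3t^{4/3}}{16\rho_0},\quad
\Psi_t=\frac{\sqrt\tau}{f'(\Lambda)}\sum_if\Big(\frac{X_{t,i}}{\sqrt\tau}\Big).
$$

Since $d\langle X_i\rangle\le d\tau$, Itô's formula shows that $\Psi$ is a local supermartingale. Take $b_0=\Lambda\sqrt{3/(16\rho_0)}$. By (11), the process $R=(\Lambda\epsilon+b+\Psi)\mathbf 1-X$ is nonnegative, and $R_0=O(\epsilon)$.

Lemma 12 with $\epsilon\to0$ gives (3) with $K=b_0+\frac32c\rho_0$. Optimizing $\rho_0$ and applying Theorem 8,

$$
\kappa\le3\Big(\frac{9c\Lambda^2}{128}\Big)^{1/3}=(1+o(1))\frac34(9c\log k)^{1/3}.
$$

**Lower bound.** Fix $\alpha\in(0,1)$ and a finitely supported measure $\nu$ on $[1,L]$. Take $n=k$ and $v=I/2$, and write $B^i$ for the coordinates of $B$. For $t\le s$, put

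$$
h_s(t)=\sqrt{\tfrac83\alpha\log k}\ t^{1/6}s^{-2/3},\qquad
X_{i,s}(t)=\frac1k\exp\Big(\int_0^th_s\,dB^i-\frac12\int_0^th_s^2\Big).
$$

The weights $Y_{t,i}=\int_{(t,L]}X_{i,s}(t)\,\nu(ds)$ form a scenario. Its matrix $\sigma$ is diagonal, with

$$
\sigma_{ii}=\int_{(t,L]}h_s(t)X_{i,s}(t)\,\nu(ds),\qquad
a(p)\ge\frac12\Big(\sum_i\sigma_{ii}-\max_i\sigma_{ii}\Big).
$$

Since $\int_0^th_s^2=2\alpha(t/s)^{4/3}\log k$, Lemma 14 applies for each fixed $t<s$.

Let $\underline\kappa=\liminf_k\kappa/(\log k)^{1/3}$. Divide (3), with $K=\kappa$, by $(\log k)^{1/3}$. Apply Fatou's lemma as $k\to\infty$, and let $\alpha\to1$:

$$
\int_0^L3\Big[\frac c6\,t^{1/3}\,\nu(t,L]\Big(\int_{(t,L]}s^{-2/3}\nu(ds)\Big)^2\Big]^{1/3}dt
\le\frac23\underline\kappa\int_0^Lt^{-1/3}\nu(t,L]\,dt.
$$

By weak approximation, this also holds for $\nu(ds)=\frac23s^{-5/3}ds$ on $[1,L]$. For $t\ge1$, we then have $\nu(t,L]=t^{-2/3}-L^{-2/3}$, and the inner integral is $\frac12(t^{-4/3}-L^{-4/3})$.

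Divide by $\log L$ and let $L\to\infty$. The result is $3(c/24)^{1/3}\le\frac23\underline\kappa$, that is, $\underline\kappa\ge\frac34(9c)^{1/3}$. ∎

## G Proof for bandits with paid observations (Theorem 11)

Write $\sigma_{jj}$ for the $j$th coordinate of $\sigma_j$.

**Upper bound.** Fix a balanced scenario. We may take $v_j=\frac12\varsigma_je_j$, where $\varsigma_j\in\{\pm1\}$ is the sign of $\sigma_{jj}$, since this only increases $G$. By Lévy's characterization, the processes $B'_j=\int\varsigma_j\,dB_j$ are independent $(\mathcal F_t)$-Brownian motions.

Let $R_j$ be the process of Lemma 13 driven by $B_j'$, with $R_j(0)=x>0$. Put $\rho_j=1/(4\dot bR_j)$ and $Q_t=\sum_jw_j/R_j(t)$. Lemma 12 with $\Psi=0$ gives

$$
\mathbb E\int_0^LG_t\,dt\le x\mathbf 1^\top y+\int_0^L\Big(\dot b\,\mathbb Em_t+\frac{\bar c}{4\dot b}\,\mathbb E[m_tQ_t]\Big)dt.\tag{12}
$$

It remains to control the correlation between $m_t$ and $Q_t$. Fix $\epsilon\in(0,1)$, and put $\Delta_t=b(t)-b(\epsilon t)$ and $\eta=2\omega^{1/4}$. Because $m$ is nonincreasing,

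$$
\tfrac12\Delta_tm_tQ_t\le m_t+m_{\epsilon t}\big(\tfrac12\Delta_tQ_t-1\big)_+ .
$$

Given $\mathcal F_{\epsilon t}$, the variables $R_j(t)$ are independent. Lemma 13 therefore gives

$$
\mathbb E[m_tQ_t]\le\frac2{\Delta_t}\big(\mathbb Em_t+\eta\,\mathbb Em_{\epsilon t}\big).
$$

Also, $\int_0^Lt^{-1/3}\mathbb Em_{\epsilon t}\,dt\le\epsilon^{-2/3}\int_0^Lt^{-1/3}\mathbb Em_t\,dt$. Substituting into (12) and letting $x\to0$ proves (3) with

$$
K=b_0+\frac{9\bar c}{8b_0^2}\cdot\frac{1+\eta\epsilon^{-2/3}}{1-\epsilon^{2/3}}.
$$

Choose $b_0^3=9\bar c/4$ and, for small $\omega$, $\epsilon^{2/3}=\sqrt\eta$. Theorem 8 gives $\kappa\le(1+O(\omega^{1/8}))(3/2)^{5/3}\bar c^{1/3}$.

**Lower bound.** Take $n=1$, $b_0=1$, and $v_j=e_j/2$. Let $R_j$ be the process of Lemma 13 driven by $B_j$, with $R_j(0)=1$. Itô's formula gives

$$
d(1/R_j)=\sqrt{\dot b}\,R_j^{-3/2}\,dB_j.
$$

Fix $r>1$. Set $Y_{t,j}=w_j/R_j(t)$ until $R_j$ first hits $1/r$, and zero from then on. This is a scenario, with $a_j(p)=\frac12(1-p_j)\sigma_{jj}$. By (2),

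$$
G_t=3\Big(\frac{\bar c\,\dot b\,m_t}{16}\Big)^{1/3}\min_p\sum_j(1-p_j)^{2/3}Y_{t,j}
\ge3\Big(\frac{\bar c\,\dot b\,m_t}{16}\Big)^{1/3}\big(m_t-\max_jY_{t,j}\big).
$$

Apply Lemma 6 and let $r\to\infty$. With $Q_t=\sum_jw_j/R_j(t)$, Fatou's lemma yields

$$
3\Big(\frac{\bar c}{16}\Big)^{1/3}\int_0^L\dot b^{1/3}\,\mathbb E\Big[Q_t^{1/3}\Big(Q_t-\max_j\frac{w_j}{R_j(t)}\Big)\Big]dt
\le\frac23\kappa\int_0^Lt^{-1/3}\mathbb EQ_t\,dt.\tag{13}
$$

Each $1/R_j$ is a supermartingale. Together with Lemma 13, this gives $\mathbb EQ_t\le\min\{1,2t^{-2/3}\}$. The right side of (13) is thus at most $\frac43\kappa\log L+O(1)$.

Put $\bar U=\sum_jw_jU_j$ and $\chi=\mathbb E[\bar U^{1/3}(\bar U-\max_jw_jU_j)]$. By Lemma 13(a) and Fatou's lemma, $t$ times the integrand on the left has lower limit at least $(2/3)^{1/3}2^{4/3}\chi$. Dividing (13) by $\log L$ and letting $L\to\infty$ gives

$$
\kappa\ge\frac94\Big(\frac{2\bar c}3\Big)^{1/3}\chi=(3/2)^{5/3}\,\bar c^{1/3}\chi.
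$$

By Lemma 13(b) and Fatou's lemma, $\liminf\chi\ge1$ as $\omega\to0$. ∎

## H The known-horizon benchmark

**Proposition 15.** *The lower and upper limits of $T^{-2/3}\inf_{\mathsf A}\mathsf{Reg}_T(\mathsf A)$ are both:*

- *$(9\Gamma/\pi^2)^{1/3}$ for two actions;*
- *$(1+o(1))\frac32(c\log k)^{1/3}$ for label efficient prediction, as $k\to\infty$;*
- *$(1+o(1))(3/2)^{4/3}\bar c^{1/3}$ for bandits with paid observations, as $\omega\to0$.*

*Proof.* By Lemma 6 with $M=1$, any scenario on $[0,1]$ with $m_0=1$ gives the lower bound $\mathbb E\int_0^1G_t\,dt$.

For upper bounds, suppose that $3J\le H$. Take $\beta_t=(T-t+t_0)^{2/3}$ with $t_0$ large, so that $\beta_t-\beta_{t-1}=-\frac23\beta_t^{-1/2}+O(\beta_t^{-2})$. Lemma 3 then gives regret at most $(\max H)T^{2/3}+O(T^{1/3})$.

*Two actions.* Let $h_0=(9\Gamma/\pi^2)^{1/3}$. Define $h(x)=h_0\sin^2\phi$ at $x=(\phi-\sin\phi\cos\phi)/\pi$, for $\phi\in[0,\pi]$. Then $h^2h''=-9\Gamma/2$. The entropy

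$$
H(x)=(1-2\epsilon)^{-2/3}h\big(\epsilon+(1-2\epsilon)x\big)
$$

has $3J=H$, which gives the upper bound as $\epsilon\to0$.

For the lower bound, let $Y_t=(x_t,1-x_t)$ with $x_0=\frac12$. Choose $v_j$ attaining $\delta_j$, and set

$$
\sigma_j=\Big(\frac{\delta_j\sqrt{c_j}}{\sqrt\Gamma}\cdot\frac{4h(x_t)^3}{27\Gamma(1-t)}\Big)^{1/2}(1,-1)^\top.
$$

Stop the motion at time $1-\epsilon$ or when $x_t$ leaves $(\epsilon,1-\epsilon)$. Until then, $G_t=h(x_t)(1-t)^{-1/3}$, and the drift of $(1-t)^{2/3}h(x_t)$ is $-G_t$. Hence $\mathbb E\int_0^1G_t\,dt\to h_0$ as $\epsilon\to0$.

*Label efficient prediction.* Let $H(q)$ be the Shannon entropy of $(1-\epsilon)q+\epsilon\mathbf 1/k$. Then $H\le\log k$ and $z_1\le1/(8(1-\epsilon)^2)$. Lemma 3 with the best constant $\beta$ gives the upper bound.

For the lower bound, use the scenario of Appendix F with a unit mass at $s=1$ and the constant drift $h_1=\sqrt{2\alpha\log k}$. By Lemma 14, $G_t/(\log k)^{1/3}\to\frac32(\alpha c)^{1/3}$ in probability. Apply Fatou's lemma and let $\alpha\to1$.

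*Bandits with paid observations.* The entropy $H(q)=(3/2)^{4/3}\sum_jc_j^{1/3}(q_j+\epsilon)^{2/3}$ satisfies $3J\le H$, because $z_j\le1/(8|\partial_{jj}H|)$. Hölder's inequality gives $\max H\le(3/2)^{4/3}\bar c^{1/3}(1+k\epsilon)^{2/3}$.

For the lower bound, take $v_j=e_j/2$ and $Y_j=w_jX_j$. Here $X_j(0)=1$ and $dX_j=X_j\sqrt{3/(1-t)}\,dB_j$ until time $1-\epsilon$. Up to that time, $\mathbb EX_j(t)^{2/3}=(1-t)^{1/3}$ and

$$
G_t\ge3\Big(\frac{3\bar c\,m_t}{16(1-t)}\Big)^{1/3}\Big(\sum_jw_jX_j^{2/3}-\max_jw_jX_j^{2/3}\Big).
$$

As $\omega\to0$, the right side divided by $\bar c^{1/3}$ tends in probability to $3(3/16)^{1/3}=(3/2)^{4/3}$. Apply Fatou's lemma and let $\epsilon\to0$. ∎
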